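\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\nm}[1]{\|#1\|_*}

\begin{document}

\title{Delayed Caches Force an Exponential Penalty in Nonconvex Group-Based ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Windowed and quantized group-based ADMM (WQ-GADMM) lets edge groups work from cached global models. Its known guarantee for $L$-smooth nonconvex objectives holds under a condition on the penalty $\rho$ and the proximal weight $\eta$ that does not involve the staleness bound $\tau$. We show that this independence is lost when a cache refresh can be delayed. For staleness at most $\tau\ge1$, the correct condition is $\rho\gtrsim L(1+\rho/\eta)^{\lceil\tau/2\rceil}$, up to universal constants that we do not optimize. Above this threshold, the average squared Karush-Kuhn-Tucker residual is $O(1/K)$ plus a quantization term, for every schedule fixed in advance and every local tolerance of order $L$. Below it, with at least four groups, there is an instance of dimension at most two whose average residual does not vanish, even with exact communication and exact local solutions. Thus the penalty must be exponential in $\tau$ when $\eta/\rho$ is fixed, and every sufficiently large penalty fails when $\eta$ is fixed and $\tau\ge3$. In the same sense, we determine the threshold of every periodic cache as a function of its period and lag. This threshold is not monotone in the lag.
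\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{tale} models arise in edge networks for two reasons. A cached model may be \emph{reused} for several iterations, and it may already \emph{lag} behind the cloud when it enters the cache. A bound on staleness limits the sum of these two effects. It does not distinguish between them.

Wei et al.\ \cite{Wei} recently introduced WQ-GADMM, a version of the alternating direction method of multipliers (ADMM) in which the cloud keeps the dual variables and sends each group a quantized reference built from a cached model. They bound the average squared Karush-Kuhn-Tucker (KKT) residual for smooth nonconvex objectives. Their parameter condition is independent of the staleness bound. This is unusual, since the standard nonconvex guarantees for asynchronous ADMM use parameters that grow polynomially with the delay \cite{Chang,Hong}.

The cache in \cite{Wei} has reuse but no lag, because each refresh installs the current model. It is natural to ask whether the guarantee extends to all schedules of bounded staleness, perhaps at a polynomial price. We show that the price is exponential, and we determine the base and the exponent. The theorem of \cite{Wei}, which concerns its own refresh rule, is not contradicted.

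Our contributions are the following.
\begin{enumerate}
\item We prove a residual bound for any staleness schedule fixed in advance, with a different cache for each group, quantized messages, and inexact local solutions. Its parameter condition depends on the schedule only through the meeting time of two random walks on the iteration indices.

\item We construct matching counterexamples. Consider exact updates and at least four groups. For the average residual to vanish on all $L$-smooth instances and all schedules of staleness at most $\tau\ge1$, the condition
\[
\rho\gtrsim L\,(1+\rho/\eta)^{\lceil\tau/2\rceil}
\]
is necessary and sufficient up to universal constants. A worst schedule is the rule of \cite{Wei} with every refresh delivered one period late.

\item In the same setting, we find the threshold for every period $H$ and lag $D$. For example, when $\eta=\rho$, the required penalty is of order $L$ for $D=H-1$, of order $2^HL$ for $D=H$, and again of order $L$ for $D=2H-1$.
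\end{enumerate}

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:model} and~\ref{sec:method} define the schedules and the iteration. Section~\ref{sec:upper} proves the residual bound, Section~\ref{sec:lower} proves the counterexamples and the threshold theorem, and Section~\ref{sec:end} concludes.

\section{Related Work}
\label{sec:related}

\subsection{ADMM with Delayed Information}

Zhang and Kwok study convex consensus ADMM with bounded delay \cite{Zhang}. For nonconvex objectives, Chang et al.\ use a proximal weight at the master that is quadratic in the delay \cite{Chang}, and Hong uses penalties that are polynomial in it \cite{Hong}. Chang et al.\ also examine a variant in which the master updates all dual variables, as in WQ-GADMM. They analyze it under strong convexity with a small penalty, and they report numerical divergence. The work closest to ours is \cite{Wei}, whose proof uses a shared cache that is either retained or replaced by the current model. We take the iteration, the assumptions, and the combined error term from that paper, and remove both restrictions on the cache.

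\subsection{Averaging of Stale Models}

The global update of WQ-GADMM averages old \emph{models}, as does FedAsync \cite{Xie}. Delayed averaging combined with sufficiently small gradient steps goes back to Tsitsiklis et al.\ \cite{TBA}. General estimates for delayed consensus deteriorate exponentially with the delay \cite{NO}, but they do not show that an optimization method must fail. Indeed, for convex problems, a suitable averaging scheme permits stepsizes independent of the delay \cite{Mishchenko}. We control the averaging by the classical coupling method \cite{Lindvall}. To avoid losing factors of $\tau$ in the threshold, we apply it on blocks whose lengths are adapted to the schedule.

\subsection{Counterexamples and Lower Bounds}

Oscillation of delayed agreement iterations is a classical phenomenon \cite{BT}, and periodic trajectories are a known way to disprove convergence of optimization methods \cite{LRP}. Our examples use both ideas. They must also start from the prescribed initialization, which contains no oscillation. Chen et al.\ recently proved a lower bound for the KKT residual of classical convex ADMM \cite{Chen}. Their result concerns the rate without delays, whereas ours concerns whether the residual vanishes at all.

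\section{System Model and Problem Formulation}
\label{sec:model}

\subsection{Group Consensus Formulation}

Group $g\in\{1,\ldots,G\}$ has an objective $\phi_g:\mathbb R^d\to\mathbb R$, a model $w_g$, and a scaled dual variable $u_g$. The task is to minimize $\sum_g\phi_g(w_g)$ subject to $w_g=w$ for all $g$. Let $x$ and $u$ stack the group models and dual variables, and set
\[
f(x)=\sum_g\phi_g(w_g),\qquad F(w)=\frac1G\sum_g\phi_g(w).
\]
We identify $w\in\mathbb R^d$ with the stack of $G$ copies of $w$. With $r^k=x^k-w^k$, the squared KKT residual of \cite{Wei} is
\[
\mathcal R^k=\|\nabla f(x^k)+\rho u^k\|^2+\|r^k\|^2 .
\]

\subsection{Staleness Schedules}

At iteration $k$, the cache of group $g$ holds $z_g^k=w^{d_g^k}$, where $w^j=w^0$ for $j<0$. A \emph{schedule of staleness at most $\tau$} is a deterministic family of integers satisfying
\[
k-\tau\le d_g^k\le k .
\]
The \emph{periodic cache} with period $H\ge1$ and lag $D\ge0$ is
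\begin{equation}
d_g^k=d^k=H\lfloor k/H\rfloor-D,
\label{eq:periodic}
\end{equation}
for which we take $\tau=H+D-1$. The rule of \cite{Wei} is the case $D=0$, and a constant delay is the case $H=1$. When $D=H$, each snapshot enters the cache just as the next snapshot is taken.

\section{WQ-GADMM with Delayed References}
\label{sec:method}

\subsection{Local and Cloud Updates}

One iteration is one activation window. The order of activation within a window does not affect the iterates. Fix $\rho,\eta>0$ and $\theta\ge0$, and start from $w_g^0=w^0$ and $u_g^0=0$. Group $g$ receives $\widetilde c_g^k=z_g^k-u_g^k+\varepsilon_{d,g}^k$ and forms
\[
\Phi_g^k(w)=\phi_g(w)+\frac\rho2\|w-\widetilde c_g^k\|^2+\frac\eta2\|w-w_g^k\|^2 .
\]
It finds any point $\bar w_g^{k+1}$ with
\[
\|\nabla\Phi_g^k(\bar w_g^{k+1})\|\le\theta\|\bar w_g^{k+1}-w_g^k\|,
\]
and uploads $w_g^{k+1}=\bar w_g^{k+1}+\varepsilon_{u,g}^{k+1}$. The cloud then sets
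\begin{align*}
w^{k+1}&=\frac1G\sum_g(w_g^{k+1}+u_g^k),\\
u_g^{k+1}&=u_g^k+w_g^{k+1}-w^{k+1}.
\end{align*}
We call the iteration \emph{exact} if $\theta=0$ and the quantization errors $\varepsilon_{d,g}^k,\varepsilon_{u,g}^{k+1}$ vanish.

Summing the dual updates gives $\sum_gu_g^k=0$, so $w^k$ is the mean of the group models. Define
\[
\gamma=\frac1{\rho+\eta},\qquad\alpha=\gamma\rho,\qquad\beta=\gamma\eta=1-\alpha .
\]
Following \cite{Wei}, collect the errors in
\begin{equation}
\begin{aligned}
\xi_g^{k+1}={}&\nabla\Phi_g^k(\bar w_g^{k+1})+\nabla\phi_g(w_g^{k+1})-\nabla\phi_g(\bar w_g^{k+1})\\
&+\rho\varepsilon_{d,g}^k+(\rho+\eta)\varepsilon_{u,g}^{k+1}.
\end{aligned}
\label{eq:xi}
\end{equation}
Put $p^k=\nabla f(x^k)-\xi^k$, and let $\bar p^k$ be its mean over the groups. Expanding $\nabla\Phi_g^k$ gives
\begin{align}
x^{k+1}&=\beta x^k+\alpha(z^k-u^k)-\gamma p^{k+1},\label{eq:stack}\\
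w^{k+1}&=\beta w^k+\frac\alpha G\sum_gw^{d_g^k}-\gamma\bar p^{k+1}.\label{eq:mean}
\end{align}

\subsection{Backward Walk and Meeting Time}

The weights in \eqref{eq:mean} define a random walk on the iteration indices. From index $j$, it moves to $j-1$ with probability $\beta$. With probability $\alpha$, it \emph{jumps} to $d_g^{j-1}$ for a uniformly random $g$. Both kinds of transition count as one move. The walk is only a proof device and is independent of the algorithm.

Start two independent walks at indices at most $\tau$ apart. Always move the one with the larger index, and stop when they coincide or are both nonpositive. The \emph{meeting time} of the schedule is the supremum, over starting pairs, of the expected total number of moves.

For the periodic cache, define
\[
n=\lfloor D/H\rfloor+1,\quad b=\beta^H,\quad q=\beta^{nH-D},\quad\chi=1-q+b .
\]
Since $1\le nH-D\le H$, we have $b\le q\le\beta$ and $b\le\chi\le1$. Our thresholds are expressed through
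\begin{equation}
\Gamma_{H,D}=
\begin{cases}
1/\chi,&D<H,\\[1mm]
1+\dfrac{n^2(1-b)^2}{q\chi},&D\ge H,
\end{cases}
\label{eq:gammaHD}
\end{equation}
and
\begin{equation}
\Gamma_\tau=\beta^{-\lceil\tau/2\rceil}=(1+\rho/\eta)^{\lceil\tau/2\rceil}.
\label{eq:gammatau}
\end{equation}

\section{Convergence Analysis}
\label{sec:upper}

This section bounds the meeting time and then converts it into a residual bound.

\subsection{Assumptions and Notation}

\begin{assumption}[Smooth objectives]
\label{as:smooth}
Every $\nabla\phi_g$ is $L$-Lipschitz, and $F\ge F_{\inf}>-\infty$.
\end{assumption}

\begin{assumption}[Second moments]
\label{as:moments}
All iterates have finite second moments, and for every $k$,
\[
\sum_g\mathbb E\bigl[\|\varepsilon_{d,g}^k\|^2+\|\varepsilon_{u,g}^{k+1}\|^2\bigr]\le\sigma_q^2 .
\]
\end{assumption}

Both follow from the assumptions of \cite{Wei}. The quantizers may be biased, and gradient dissimilarity need not be bounded.

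For a random vector $w\in\mathbb R^d$, write $\nm w^2=\mathbb E\|w\|^2$. For a random stack $x$, write $\nm x^2=G^{-1}\mathbb E\|x\|^2$. Let $\Pi$ be the orthogonal projection that subtracts the group mean. Thus $r^k=\Pi x^k$ and $u^k=\Pi u^k$. If $L+\theta\le\rho$, then \eqref{eq:xi} yields
\begin{equation}
\nm{\xi^k}\le\theta\nm{x^k-x^{k-1}}+\nu,\qquad
\nu=\frac{3(\rho+\eta)\sigma_q}{\sqrt G}.
\label{eq:xibound}
\end{equation}
The letter $C$ denotes a universal constant that may change between occurrences.

\subsection{Auxiliary Lemmas}

We use the following consequence of optional stopping. If a nonnegative potential decreases by at least $c>0$ in conditional expectation at every step before stopping, then the expected number of steps is at most its initial value divided by $c$.

\begin{lemma}[Arbitrary schedules]
\label{lem:meetall}
Every schedule of staleness at most $\tau$ has meeting time at most $2\Gamma_\tau/\alpha$.
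\end{lemma}

\begin{IEEEproof}
Let $P=\lceil\tau/2\rceil$. A move has length between $1$ and $2P+1$. It therefore changes a gap $\Delta\in\{1,\ldots,2P\}$ between the walks to at most $\max\{\Delta-1,\,2P+1-\Delta\}$. Define an increasing potential by $V(0)=0$ and
\[
V(\Delta)-V(\Delta-1)=
\begin{cases}
2\beta^{-(P+1-\Delta)}-1,&1\le\Delta\le P,\\
1,&P<\Delta\le2P.
\end{cases}
\]
If $\Delta>P$, every move decreases $V$ by at least one. Otherwise, put $j=P+1-\Delta$. With probability $\beta$, the potential decreases by $2\beta^{-j}-1$. With probability $\alpha$, it increases by at most
\[
V(P+j)-V(\Delta)=1+\frac{2(\beta^{1-j}-1)}\alpha .
\]
The expected decrease is thus at least
\[
2\beta^{1-j}-\beta-\alpha-2(\beta^{1-j}-1)=1.
\]
Finally, $V(2P)=2(\beta^{-P}-1)/\alpha$.
\end{IEEEproof}

\begin{lemma}[Periodic caches]
\label{lem:meetper}
The periodic cache has meeting time at most $7\Gamma_{H,D}/\alpha$.
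\end{lemma}

\begin{IEEEproof}
Extend \eqref{eq:periodic} to all integers and continue the walks until they meet, which can only increase the count. For two given paths, always moving the larger index stops at their largest common point. Hence any procedure that advances them to a common point gives an upper bound.

Call an index a \emph{snapshot} if it is congruent to $-D$ modulo $H$. Consider a walk starting at a snapshot $i$. A jump during its first $nH-D$ moves lands at $i-nH$. A later jump during its first $H$ moves lands at $i-(n+1)H$. Without a jump, it reaches $i-H$. A passage to the next visited snapshot therefore covers
\begin{equation}
\begin{array}{ll}
1\text{ period}&\text{with probability }b,\\
n\text{ periods}&\text{with probability }1-q,\\
n+1\text{ periods}&\text{with probability }q-b.
\end{array}
\label{eq:passage}
\end{equation}
It takes $(1-b)/\alpha$ moves on average.

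First bring both walks to snapshots, using at most $2/\alpha$ moves in expectation. Their starting points were less than $n+1$ periods apart, so by \eqref{eq:passage} they are now at most $2n+2\le4n$ periods apart. Advance the larger one by whole passages until the gap is at most $n$ periods. This needs at most three jumps, and hence at most $3/\alpha$ moves in expectation.

From then on, a passage of the larger walk changes a gap of $\Delta\in\{1,\ldots,n\}$ periods to $\Delta-1$, $n-\Delta$, or $n+1-\Delta$. Put $c=q/(1-b)$ and $V(\Delta)=\Delta(n+c-\Delta)$. The expected decrease of $V$ is
\begin{multline*}
b(n+c+1-2\Delta)+(1-q)(2\Delta-n)c\\
+(q-b)(2\Delta-n-1)(c-1)=c\chi .
\end{multline*}
Also, $V\le nc+\lfloor n^2/4\rfloor$. By Wald's identity, $\alpha$ times the meeting time is at most
\[
5+\frac{n(1-b)}\chi+\frac{\lfloor n^2/4\rfloor(1-b)^2}{q\chi}.
\]
For $n=1$, this is at most $5+\Gamma_{H,D}$. For $n\ge2$, the last term is at most $\Gamma_{H,D}-1$. So is the middle term if $n(1-b)\ge1$. Otherwise $\chi\ge b>1/2$, and the middle term is at most $2$. In each case, the total is at most $7\Gamma_{H,D}$.
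\end{IEEEproof}

For the rest of this section, suppose Assumptions~\ref{as:smooth} and~\ref{as:moments} hold. Let $h\ge1/\alpha$ be an upper bound on the meeting time, put $a=\gamma h$, and suppose that
\begin{equation}
(L+\theta)a\le10^{-4}.
\label{eq:cond}
\end{equation}
Since $a\ge1/\rho$, this implies $L+\theta\le\rho$.

We divide the iterations into blocks. Given $s\ge0$, let $m(k)$ be the expected number of moves that a walk from $k$ needs to reach an index at most $s$. In particular, $m(k)=0$ for $k\le s$. Each move has length at least $1$ and expected length at most $1+\alpha\tau$. Consequently,
\[
\frac{k-s}{1+\alpha\tau}\le m(k)\le k-s,\qquad k>s.
\]
Let $t$ be the first index with $m(t)\ge32h$. Since $m(t)\le1+\max_{k<t}m(k)$, we obtain
\begin{equation}
\begin{gathered}
32h\le m(t)=\max_{k\le t}m(k)\le33h,\\
32h\le t-s\le33h(1+\alpha\tau).
\end{gathered}
\label{eq:block}
\end{equation}
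The first block has $s=0$, and each later block starts where the previous one ends. The blocks are deterministic. With $\widehat u^s=-\Pi\nabla f(w^s)/\rho$, define
\begin{align*}
A_s&=\max_{s-\tau\le i,j\le s}\nm{w^i-w^j},\qquad Y_s=a\nm{\nabla F(w^s)},\\
E_s&=\max\Bigl\{\nm{r^s},\ \bigl(\beta\nm{r^s}^2+\alpha\nm{u^s-\widehat u^s}^2\bigr)^{1/2}\Bigr\},\\
e_s&=a\max_{s<k\le t}\nm{p^k-\nabla f(w^s)},\\
W_s&=A_s+33(Y_s+e_s),\qquad Z_s=E_s+4A_s+135Y_s .
\end{align*}

\begin{lemma}[Global model over one block]
\label{lem:global}
We have $\nm{w^k-w^s}\le W_s$ for $s-\tau\le k\le t$. Moreover,
\begin{gather}
\nm{w^t-w^s+\gamma m(t)\nabla F(w^s)}\le A_s+33e_s,\label{eq:step}\\
A_t\le A_s/16+Y_s+e_s .\label{eq:diam}
\end{gather}
\end{lemma}

\begin{IEEEproof}
For $s<k\le t$, iterate \eqref{eq:mean} along a walk from $k$ until it enters $[s-\tau,s]$. This expresses $w^k$ as a convex combination of $w^{s-\tau},\ldots,w^s$, minus $\gamma$ times a nonnegative combination of $\bar p^{s+1},\ldots,\bar p^k$ with total weight $m(k)$. Each of these vectors satisfies $\nm{\bar p^j-\nabla F(w^s)}\le e_s/a$. Since $\gamma m(k)\le33a$, the first two claims follow.

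Now take $i,j\in[t-\tau,t]$. Run walks from $i$ and $j$, always moving the larger one, until they coincide or are both at most $s$. Let $I,J$ be their final indices and $M_i,M_j$ their numbers of moves. Write $\mathsf E$ for expectation over the walks. Then $\mathsf E[M_i+M_j]\le h$, and optional stopping gives
\[
m(i)=\mathsf E[M_i+m(I)],\qquad m(j)=\mathsf E[M_j+m(J)].
\]
We always have $m(I)=m(J)$, so $|m(i)-m(j)|\le h$. Applied to the pair $(j,t)$, this gives $m(j)\ge m(t)-h$.

Let $\pi_0$ be the probability that $I\ne J$. On this event, both indices lie in $[s-\tau,s]$ and $m(J)=0$. Therefore
\[
m(t)-h\le m(j)\le h+(1-\pi_0)m(t),
\]
so $\pi_0\le2h/m(t)\le1/16$. Iterating \eqref{eq:mean} along both walks now gives
\[
\nm{w^i-w^j}\le\pi_0A_s+\gamma h\max_{s<k\le t}\nm{\bar p^k}.
\]
The last term is at most $Y_s+e_s$, which proves \eqref{eq:diam}.
\end{IEEEproof}

\begin{lemma}[Disagreement over one block]
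\label{lem:dual}
For $s\le k\le t$, each of $\nm{r^k}$, $\sqrt\alpha\nm{u^k-\widehat u^s}$, and $\nm{x^k-w^s}$ is at most $Z_s+135e_s$. Furthermore,
\begin{gather}
E_t\le E_s/16+3A_s+102(Y_s+e_s),\label{eq:energy}\\
e_s\le2.1\cdot10^{-4}Z_s+2a\nu .\label{eq:error}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Put $\widetilde u^k=u^k-\widehat u^s$ and
\[
\delta^k=\Pi(z^k-w^s)-\rho^{-1}\Pi\bigl(p^{k+1}-\nabla f(w^s)\bigr).
\]
Lemma~\ref{lem:global} and $a\rho\ge1$ give $\nm{\delta^k}\le Q:=A_s+34(Y_s+e_s)$ for $s\le k<t$. Projecting \eqref{eq:stack} and using the dual update, we find
\begin{align*}
r^{k+1}&=\beta r^k-\alpha\widetilde u^k+\alpha\delta^k,\\
\widetilde u^{k+1}&=\beta r^k+\beta\widetilde u^k+\alpha\delta^k .
\end{align*}
Let $N_k=(\beta\nm{r^k}^2+\alpha\nm{\widetilde u^k}^2)^{1/2}$. The identity
\[
\beta\|\beta r-\alpha u\|^2+\alpha\|\beta r+\beta u\|^2
=\beta\bigl(\beta\|r\|^2+\alpha\|u\|^2\bigr)
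\]
gives $N_{k+1}\le\sqrt\beta N_k+\alpha Q$. Cauchy-Schwarz gives $\nm{r^{k+1}}\le N_k+\alpha Q$. Since $1-\sqrt\beta\ge\alpha/2$, for $s<k\le t$ we have
\begin{align*}
N_k&\le\beta^{(k-s)/2}E_s+2Q,\\
\nm{r^k}&\le\beta^{(k-s-1)/2}E_s+3Q .
\end{align*}
The first claim follows because $W_s+E_s+3Q=Z_s+135e_s$.

At $k=t$, both powers of $\beta$ are below $1/16$, since $t-s-1\ge31/\alpha$. Also, $\nm{\widehat u^t-\widehat u^s}\le LW_s/\rho\le Q$. Thus $E_t\le E_s/16+3Q$, which is \eqref{eq:energy}.

Finally, smoothness and \eqref{eq:xibound} give
\[
e_s\le a(L+2\theta)(Z_s+135e_s)+a\nu .
\]
Using $a(L+2\theta)\le2\cdot10^{-4}$ and rearranging proves \eqref{eq:error}.
\end{IEEEproof}

\begin{lemma}[Potential decrease]
\label{lem:potential}
The nonnegative potential
\[
\Psi_s=a\,\mathbb E[F(w^s)-F_{\inf}]+A_s^2+10^{-4}E_s^2
\]
satisfies $\Psi_t\le\Psi_s-3\cdot10^{-5}Z_s^2+4500a^2\nu^2$.
\end{lemma}

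\begin{IEEEproof}
We omit the subscript $s$. Smoothness, \eqref{eq:block}, and \eqref{eq:step} give
\begin{align*}
a\,\mathbb E[F(w^t)-F(w^s)]
&\le-32Y^2+Y(A+33e)+\tfrac{La}2W^2\\
&\le-30Y^2+0.501A^2+545e^2 .
\end{align*}
Squaring \eqref{eq:diam} and \eqref{eq:energy} gives
\begin{align*}
A_t^2&\le0.012A^2+3Y^2+3e^2,\\
10^{-4}E_t^2&\le10^{-4}E^2/64+0.004A^2+5Y^2+5e^2 .
\end{align*}
Adding these inequalities yields
\[
\Psi_t-\Psi_s\le-\bigl(22Y^2+0.48A^2+0.98\cdot10^{-4}E^2\bigr)+553e^2 .
\]
By Cauchy-Schwarz, the expression in parentheses is at least $Z^2/12000$. By \eqref{eq:error}, $553e^2\le5\cdot10^{-5}Z^2+4500a^2\nu^2$.
\end{IEEEproof}

\subsection{Average KKT Residual Bound}

Define
\begin{align*}
\Delta_0&=F(w^0)-F_{\inf}+\gamma\nm{\Pi\nabla f(w^0)}^2,\\
\mathcal B_K&=\bigl(\eta+(\tau+1)\rho\bigr)\left(\frac{\Delta_0}K+\frac{(\rho+\eta)\sigma_q^2}G\right).
\end{align*}

\begin{theorem}[Residual bound for any schedule]
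\label{thm:upper}
Suppose Assumptions~\ref{as:smooth} and~\ref{as:moments} hold. Let the schedule have staleness at most $\tau$ and meeting time at most $h$, where $h\ge1/\alpha$. If $a=\gamma h$ satisfies \eqref{eq:cond}, then for all $K\ge1$,
\begin{gather}
\frac1K\sum_{k=1}^K\mathbb E\|\nabla F(w^k)\|^2\le C\mathcal B_K,\label{eq:grad}\\
\frac1K\sum_{k=1}^K\mathbb E[\mathcal R^k]\le CGa^2\bigl(1+\rho(\rho+\eta)\bigr)\mathcal B_K .\label{eq:kkt}
\end{gather}
\end{theorem}

\begin{IEEEproof}
Consider an index $k$ in the block $(s,t]$. Lemma~\ref{lem:global}, \eqref{eq:error}, and $La\le1$ give $\nm{\nabla F(w^k)}\le C(Z_s/a+\nu)$. Next,
\begin{multline*}
\nabla f(x^k)+\rho u^k=\bigl(\nabla f(x^k)-\nabla f(w^s)\bigr)\\
+\nabla F(w^s)+\rho(u^k-\widehat u^s).
\end{multline*}
Since $\rho^2/\alpha=\rho(\rho+\eta)\ge a^{-2}$, Lemma~\ref{lem:dual} implies
\[
\mathbb E[\mathcal R^k]\le CGa^2\bigl(1+\rho(\rho+\eta)\bigr)(Z_s/a+\nu)^2 .
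\]
It remains to average $(Z_s/a+\nu)^2$ over the iterations.

At most $1+K/(32h)$ blocks meet $\{1,\ldots,K\}$. Summing Lemma~\ref{lem:potential} over these blocks gives
\[
\sum_s(Z_s/a+\nu)^2\le C\bigl(\Psi_0/a^2+(1+K/h)\nu^2\bigr).
\]
Each block contains at most $\min\{K,33h(1+\alpha\tau)\}$ of the indices. The required average is therefore at most
\[
C(1+\alpha\tau)\left(\frac{h\Psi_0}{a^2K}+\nu^2\right).
\]
Initially, $A_0=0$ and $E_0^2=\alpha\rho^{-2}\nm{\Pi\nabla f(w^0)}^2$, so $\Psi_0\le a\Delta_0$. Substituting $h/a=\rho+\eta$ and the value of $\nu$ bounds the last display by $C\mathcal B_K$.
\end{IEEEproof}

\section{Counterexamples and the Penalty Threshold}
\label{sec:lower}

All examples in this section use the exact iteration from its prescribed initialization. A \emph{counterexample} consists of objectives satisfying Assumption~\ref{as:smooth} and an initial model, such that all local subproblems are strongly convex and
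\[
\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\mathcal R^k>0 .
\]

\subsection{Auxiliary Lemmas}

\begin{lemma}[Small penalties]
\label{lem:small}
If $\rho\le L$ and $G\ge4$, every schedule has a counterexample with $d=1$.
\end{lemma}

\begin{IEEEproof}
Take $w^0=0$ and
\[
\phi_{1,2}(w)=-\frac\rho2w^2\pm w,\qquad\phi_3(w)=\phi_4(w)=\frac\rho2w^2,
\]
with all other objectives zero. Then $F=0$. By induction, $w^k=0$, $w_2^k=-w_1^k$, and the other group models vanish. The first group satisfies $\eta(w_1^{k+1}-w_1^k)=-1-\rho u_1^k$. Hence $w_1^1=-1/\eta$ and
\[
w_1^{k+1}=(2-\rho/\eta)w_1^k-w_1^{k-1},\qquad k\ge1.
\]
This recursion preserves $(w_1^k)^2-w_1^{k+1}w_1^{k-1}=\eta^{-2}$. Any three consecutive residuals therefore sum to at least $\eta^{-2}$.
\end{IEEEproof}

The remaining examples use identical groups and work for every $G\ge1$. For $\ell>0$, let $\psi$ be the double well with $\psi(0)=0$ and
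\[
\psi'(v)=
\begin{cases}
-\ell v,&|v|\le1,\\
\ell(v-2\operatorname{sgn}v),&|v|\ge1.
\end{cases}
\]
It is $\ell$-smooth and bounded below. The next lemma uses a second coordinate as a clock to create any desired initial history.

\begin{lemma}[Prescribing the first iterates]
\label{lem:start}
Suppose all groups share a schedule with $d^k\le0$ for $0\le k<J$. Let $0<\ell<\min\{L,\rho\}$, and let $v^0,\ldots,v^J$ be real numbers. There are a common objective $\phi$ on $\mathbb R^2$ satisfying Assumption~\ref{as:smooth}, with strongly convex subproblems, and an initial model with the following properties. The first coordinates $v^k$ of $w^k$ begin with the given numbers, and for $k\ge J$,
\begin{gather}
v^{k+1}+\gamma\psi'(v^{k+1})=\beta v^k+\alpha v^{d^k},\label{eq:scalar}\\
\mathcal R^{k+1}\ge\psi'(v^{k+1})^2 .\label{eq:resid}
\end{gather}
Both relations persist for all nearby initial models, and $v^0,\ldots,v^J$ depend continuously on the initial model.
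\end{lemma}

\begin{IEEEproof}
Set $y^j=1$ for $j\le0$ and $\widehat y^0=1$, and define
\[
y^{k+1}=\frac{\beta y^k+\alpha y^{d^k}}{1+\gamma\ell},\qquad
\widehat y^{k+1}=\frac{\beta\widehat y^k+\alpha}{1+\gamma\ell}.
\]
The sequence $\widehat y^k$ is strictly decreasing because $\beta>0$. By induction, $0<y^k\le\widehat y^k$, with equality for $k\le J$. Thus
\[
y^1>\cdots>y^J>\widehat y^{J+1}\ge\sup_{k>J}y^k .
\]
For $1\le k\le J$, put $c_k=(\beta v^{k-1}+\alpha v^0-v^k)/\gamma-\psi'(v^k)$. Choose a smooth function $B(v,y)$, with compact support in $\{y>\widehat y^{J+1}\}$, that equals $c_kv$ near $(0,y^k)$ for each such $k$. Define
\[
\phi(v,y)=\psi(v)+\frac\ell2y^2+T\,B(v/T,y/T),
\]
and let $w^0=(v^0,T)$. The last term is bounded and has Hessian $O(1/T)$. For large $T$, the function $\phi$ is therefore bounded below and has smoothness constant below $\min\{L,\rho\}$.

Identical groups keep $u^k=0$ and $w_g^k=w^k$, so $w^{k+1}$ is the unique solution of
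\[
w^{k+1}+\gamma\nabla\phi(w^{k+1})=\beta w^k+\alpha w^{d^k}.
\]
Continue the given numbers by \eqref{eq:scalar}. For large $T$, the last term of $\phi$ has gradient $(c_k,0)$ at $(v^k,Ty^k)$ when $1\le k\le J$, and gradient zero when $k>J$. Hence $w^k=(v^k,Ty^k)$. The identity $\mathcal R^k=G\|\nabla\phi(w^k)\|^2$ gives \eqref{eq:resid}.

For a nearby initial model $(\widetilde v^0,\widetilde T)$, use second coordinates $\widetilde Ty^k$ and the same constants $c_k$. The first $J$ iterates move continuously and remain in the regions where the last term of $\phi$ is linear. Later iterates remain outside its support. The same verification applies.
\end{IEEEproof}

\begin{lemma}[Undamped oscillation]
\label{lem:wave}
If $\Gamma=\Gamma_{H,D}\ge3000$ and $L>200\rho/\Gamma$, the periodic cache has a counterexample with $d=2$.
\end{lemma}

\begin{IEEEproof}
Write $\ell=\mu\rho$ with $0\le\mu\le\mu_1:=200/\Gamma$. The hypothesis gives $\mu_1\le1/15$ and $\Gamma^{\mu_1}\le2$. On $[-1,1]$, equation \eqref{eq:scalar} becomes
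\begin{equation}
v^{k+1}=\beta_\mu v^k+\frac{1-\beta_\mu}{1-\mu}v^{d^k},\quad
\beta_\mu=\frac1{1+(1-\mu)\rho/\eta}.
\label{eq:linear}
\end{equation}
Let $b_\mu=\beta_\mu^H$ and $q_\mu=\beta_\mu^{nH-D}$. Unrolling $H$ steps as in \eqref{eq:passage} shows that the values $S_j$ at successive snapshots obey
\begin{multline*}
(1-\mu)(S_j-b_\mu S_{j-1})\\
=(1-q_\mu)S_{j-n}+(q_\mu-b_\mu)S_{j-n-1}.
\end{multline*}
The sequence $S_j=\cos(\omega j)$ is a solution if
\begin{equation}
(1-\mu)(1-b_\mu e^{\mathrm i\omega})
=e^{\mathrm in\omega}\bigl(1-q_\mu+(q_\mu-b_\mu)e^{\mathrm i\omega}\bigr).
\label{eq:char}
\end{equation}
We solve \eqref{eq:char} with $0<\mu\le\mu_1$. Bernoulli's inequality gives $\beta\le\beta_\mu\le\beta^{1-\mu}$. Consequently,
\begin{equation}
\begin{gathered}
1-b_\mu\ge(1-\mu)(1-b),\qquad q_\mu\le q^{1-\mu},\\
\chi_\mu:=1-q_\mu+b_\mu\le2\chi^{1-\mu}.
\end{gathered}
\label{eq:compare}
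\end{equation}

\emph{Case $n=1$.} Take $\omega=\pi$. The left side of \eqref{eq:char} minus the right side is $2\chi_\mu-\mu(1+b_\mu)$. This is positive at $\mu=0$. Since $\chi=1/\Gamma$, it is at most $8/\Gamma-200/\Gamma<0$ at $\mu_1$. It has a zero in between.

\emph{Case $n\ge2$.} The two sides of \eqref{eq:char} have equal moduli exactly when $4\sin^2(\omega/2)=\Omega(\mu)$, where
\[
\Omega(\mu)=\frac{\mu(2-\mu)(1-b_\mu)^2}{(1-\mu)^2b_\mu+(1-q_\mu)(q_\mu-b_\mu)} .
\]
The denominator is positive and at most $q_\mu\chi_\mu$.

We also have $1/(q\chi)\le\Gamma$. If $b\ge1/4$, this follows from $q\chi=b+(1-q)(q-b)\ge b$. Otherwise, it follows from \eqref{eq:gammaHD} and $n(1-b)\ge1$. Hence \eqref{eq:compare} gives $q_\mu\chi_\mu\le4q\chi$ and
\[
n^2\Omega(\mu_1)\ge\tfrac14\mu_1(1-\mu_1)^2(\Gamma-1)>43>4\pi^2 .
\]
Since $\Omega(0)=0$, there is a first $\mu_2\in(0,\mu_1]$ with $\Omega(\mu_2)=4\sin^2(\pi/n)$. On $[0,\mu_2]$, equality of the moduli defines a continuous function $\omega(\mu)\in[0,2\pi/n]$.

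Along this curve, the numbers
\[
\zeta_1=1-q_\mu+(q_\mu-b_\mu)e^{\mathrm i\omega},\qquad
\zeta_2=1-b_\mu e^{-\mathrm i\omega}
\]
lie in the closed upper half-plane and satisfy $|\zeta_1|=(1-\mu)|\zeta_2|>0$. Their arguments in $[0,\pi]$ are therefore continuous. The phase difference between the two sides of \eqref{eq:char} is $n\omega+\arg\zeta_1+\arg\zeta_2$. It is zero at $\mu=0$ and at least $2\pi$ at $\mu_2$. Where it equals $2\pi$, equation \eqref{eq:char} holds.

In both cases, fill in the indices between snapshots using \eqref{eq:linear}. This gives a bounded solution on all integers, which we scale to lie in $[-1,1]$. Let $J$ be the first index with $d^J>0$, and apply Lemma~\ref{lem:start} to its values $v^0,\ldots,v^J$. This is allowed because $0<\ell\le200\rho/\Gamma<\min\{L,\rho\}$. Since $d^k>0$ for all $k\ge J$, the first coordinate of $w^k$ follows this solution forever. Snapshots have density $1/H$, and $\cos^2(\omega j)$ has positive mean. The claim follows from \eqref{eq:resid}.
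\end{IEEEproof}

\subsection{The Penalty Threshold}

\begin{theorem}[Threshold up to universal constants]
\label{thm:main}
Consider either all schedules of staleness at most $\tau\ge1$, with $\Gamma=\Gamma_\tau$, or one periodic cache, with $\Gamma=\Gamma_{H,D}$.
\begin{enumerate}
\item[(a)] If $\rho\ge10^5(L+\theta)\Gamma$ and Assumptions~\ref{as:smooth} and~\ref{as:moments} hold, then \eqref{eq:grad} and \eqref{eq:kkt} hold with $a=7\Gamma/\rho$, for every $G\ge1$ and every schedule considered.
\item[(b)] If $\rho\le10^{-4}L\Gamma$ and $G\ge4$, then one of the schedules considered has a counterexample with $d\le2$. For staleness at most $\tau$, it can be taken to be the periodic cache with $H=D=\lceil\tau/2\rceil$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For (a), Lemmas~\ref{lem:meetall} and~\ref{lem:meetper} allow $h=7\Gamma/\alpha$. Then $(L+\theta)a\le7\cdot10^{-5}$, so Theorem~\ref{thm:upper} applies.

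For (b), first consider a periodic cache with $\rho\le L\Gamma_{H,D}/3000$. If $\Gamma_{H,D}\le3000$, apply Lemma~\ref{lem:small}. Otherwise, apply Lemma~\ref{lem:wave}.

Now let $P=\lceil\tau/2\rceil$. The cache with $H=D=P$ has staleness at most $2P-1\le\tau$. For this cache, $n=2$, $q=b=1/\Gamma_\tau$, and
\[
\Gamma_{P,P}=\frac{b+4(1-b)^2}b\ge\frac{15}{16}\Gamma_\tau .
\]
Thus $\rho\le10^{-4}L\Gamma_\tau$ implies $\rho\le L\Gamma_{P,P}/3000$.
\end{IEEEproof}

For the exact iteration with $G\ge4$, the theorem has four consequences.

\emph{Exponential penalty.} If $\eta/\rho$ is fixed, tolerating every schedule of staleness at most $\tau$ requires a penalty exponential in $\tau$.

\emph{Large penalties fail.} If $\eta$ is fixed and $\tau\ge3$, then $\Gamma_\tau$ grows at least quadratically in $\rho$. Every sufficiently large penalty therefore has a counterexample. Without lag, every sufficiently large penalty is covered by the guarantee of \cite{Wei}.

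\emph{Smallest proximal weight.} Since $\Gamma_\tau\ge P\rho/\eta$, no penalty tolerates all these schedules if $\eta\le10^{-4}LP$. Conversely, $\rho=3\cdot10^5L$ and $\eta=P\rho$ satisfy (a), and \eqref{eq:grad} becomes $O(L\tau\Delta_0/K)$. The smallest workable proximal weight is thus of order $L\tau$.

\emph{Dependence on the lag.} For $D<H$, we have $\Gamma_{H,D}\le1+\eta/\rho$, however long the period. For a constant delay $D\ge1$,
\[
\Gamma_{1,D}=1+\frac{\rho^2(D+1)^2}{\eta(\rho+\eta)} .
\]
Neither reuse alone nor lag alone causes exponential growth. When $\eta=\rho$, formula \eqref{eq:gammaHD} gives
\[
\Gamma_{H,H-1}\le2,\qquad\Gamma_{H,H}\ge2^H,\qquad\Gamma_{H,2H-1}\le17 .
\]
For long periods, one additional iteration of lag can destroy the guarantee, and a still longer lag can restore it.

\subsection{An Example with Moderate Constants}

The constants in Theorem~\ref{thm:main} are far apart, and Lemma~\ref{lem:wave} uses a finely tuned trajectory. Failure also occurs at ordinary parameter values and on an open set of initial models.

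\begin{theorem}[Oscillation between two wells]
\label{thm:open}
Let $H=D=P\ge1$, and suppose that some $0<\ell<\min\{L,\rho\}$ satisfies
\begin{equation}
\left(\frac\eta{\rho+\eta-\ell}\right)^P\le\frac\ell{3\rho-2\ell}.
\label{eq:open}
\end{equation}
For every $G\ge1$, there is a common objective on $\mathbb R^2$ that gives a counterexample for all initial models in a nonempty open set.
\end{theorem}

\begin{IEEEproof}
Apply Lemma~\ref{lem:start} with $J=P$, $v^0=3/2$, and $v^P=-3/2$. For nearby initial models, $v^0\in[1,2]$ and $v^P\in[-2,-1]$. For $j\ge1$, the $P$ steps from $v^{jP}$ all use the reference $v^{(j-1)P}$. Each step applies the map $(\mathrm{id}+\gamma\psi')^{-1}$ to the right side of \eqref{eq:scalar}. This map is odd and strictly increasing, fixes $2$, and sends $1$ above $1$.

Suppose that $v^{jP}\in[-2,-1]$ and $v^{(j-1)P}\in[1,2]$. Comparison with starting value $-1$ and reference $2$ gives $v^{(j+1)P}\le M$, for a constant $M<2$ independent of $j$.

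We claim that $v^{(j+1)P}\ge1$. Once an iterate in this period is at least $1$, all later ones in the period are too. If the claim fails, all of them are therefore below $1$. Since $-\psi'(v)\ge\ell v$ for $v\le1$, they satisfy $(1-\gamma\ell)v^{k+1}\ge\beta v^k+\alpha$. With $\kappa=\rho/(\rho-\ell)$, condition \eqref{eq:open} then gives
\[
v^{(j+1)P}\ge\kappa-(\kappa+2)\left(\frac\eta{\rho+\eta-\ell}\right)^P\ge1,
\]
a contradiction.

By symmetry and induction, $v^{jP}$ alternates between $[1,M]$ and $[-M,-1]$ for $j\ge2$. Hence $\mathcal R^{jP}\ge\ell^2(2-M)^2>0$ by \eqref{eq:resid}.
\end{IEEEproof}

For $P=1$, condition \eqref{eq:open} reduces to $\ell\ge3\eta$. A delay of a single iteration thus admits a counterexample whenever $3\eta<\min\{L,\rho\}$. The synthetic experiment in \cite{Wei} uses $\rho=12$, $\eta=0.2$, $L\ge0.95$, and staleness bound $2$. These parameters satisfy the convergence condition of that paper. With a one-iteration lag, the exact iteration fails at the same parameters on another objective with the same smoothness bound.

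\section{Conclusion}
\label{sec:end}

We determined how far the nonconvex guarantee of WQ-GADMM extends beyond its original refresh rule. For exact updates, at least four groups, and staleness at most $\tau\ge1$, the condition $\rho\gtrsim L(1+\rho/\eta)^{\lceil\tau/2\rceil}$ is necessary and sufficient up to universal constants. The sufficient condition also covers quantization, and it covers inexact local solutions when $L$ is replaced by $L+\theta$. The same analysis gives the threshold of every periodic cache, and it shows that exponential growth requires both reuse and lag. We have not determined the best constants, the optimal quantization term under delayed refreshes, or the threshold for convex objectives.

\end{document}
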